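# Optimal convergence rates for transition density estimation from subsampled Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the one-step transition density of a stationary Markov chain on the $d$-dimensional torus when only every $m$-th state is recorded, for fixed $m\ge2$. We assume that the $m$-step density is bounded away from zero and infinity, and that the resolvent of the transition operator grows at most like the inverse distance to a known cone. For reversible chains the first assumption implies the second, with the real axis as the cone. Over Sobolev balls of any order $\beta>0$, uniformly consistent estimation is possible if and only if $z\mapsto z^m$ is injective on the cone, and the minimax mean integrated squared error then has the exact order $n^{-2\beta/[m(2\beta+d)+d]}$. We also find the exact order for supersmooth densities, and one estimator attains both rates without knowing the smoothness. For supersmooth densities, resolvent growth of order $\kappa\in(1,2)$ replaces $m$ by $(m+\kappa-1)/(2-\kappa)$, up to logarithmic factors, and identifiability is lost at $\kappa=2$.

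**Key words:** aliasing; grouped data; low-frequency data; minimax convergence rates; operator roots.

**MSC:** 62M05, 62G07

## 1. Introduction

Many Markov chains are recorded less often than they move. A credit rating or the stage of a disease may be registered once a year although the monthly transition law is wanted, and simulation output is often thinned before it is stored. The one-step dynamics must then be recovered from the $m$-step dynamics.

Let $(Z_k)$ be a stationary Markov chain on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with unknown square-integrable transition density $p$ and transition operator $Pf(x)=\int p(x,y)f(y)\,dy$. We observe

$$Y_i=Z_{mi},\qquad i=0,\dots,n,\tag{1}$$

where $m\ge2$ is fixed and known. The data form a Markov chain with operator $Q=P^m$, whose transition density we call $q$. Our aim is to estimate $p$ with respect to the mean integrated squared error (MISE).

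Meister (2007) pointed out that density estimation from sums of $m$ i.i.d. variables is a problem of this kind, the chain being a random walk. For step densities on the line with positive Fourier transform and Sobolev smoothness $\beta>1/2$, he found the optimal rate $n^{-2\beta/[m(2\beta+1)]}$. His method, like those of Linton & Whang (2002) and Duval & Kappus (2017), takes a scalar root at each frequency. This is possible because the Fourier transform diagonalises every random walk.

Here we drop the random walk structure. The eigenfunctions of $P$ are then unknown and need not form a basis, and projection onto a finite-dimensional space does not commute with taking roots. Hölder inequalities for roots of positive operators are available (Ando (1988)), but a direct application raises the projection bias, as well as the noise, to the power $1/m$. Our main tool, Lemma 2, is a resolvent estimate which is linear in the bias and does not require self-adjointness.

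Section 2 gives the identifiability criterion and the exact minimax rates, under two-sided bounds on $q$ and a resolvent condition on $P$. Section 3 shows that these rates can be reached with a data-driven resolution. Section 4 weakens the resolvent condition as far as identifiability allows. Section 5 contains the proofs.

We close with related work. For $m=1$ the minimax rate is $n^{-2\beta/(2\beta+2d)}$; see Clémençon (2000) and Löffler & Picard (2021). The latter authors obtain faster rates for rapidly decaying singular values, and discuss the passage to a coarser time scale, which is the opposite of our task. For finite state spaces, roots of stochastic matrices are studied by Higham & Lin (2011), and estimation under random gaps by Barsotti et al. (2014). The ambiguity of the root is known in econometrics as aliasing (Phillips (1973)). Inference for diffusions from low-frequency data (Gobet et al. (2004), Nickl (2024)) relies on the generator being a differential operator. We are not aware of earlier minimax rates for a general transition density in model (1).

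## 2. Minimax rates

All operators act on the complex space $L_2(\mathbb T^d)$. We write $\|\cdot\|$ for $L_2$-norms and Hilbert–Schmidt norms, so that $\|P\|=\|p\|$, and $\|\cdot\|_{op}$ for the operator norm. We assume that

$$c_0\le q(x,y)\le c_1\qquad\forall x,y,\tag{2}$$

with constants $0<c_0<1<c_1$. The invariant density $\mu$ then obeys the same bounds. Hence operator norms in $L_2$ and in $L_2(\mu)$ differ at most by the factor $\rho=(c_1/c_0)^{1/2}$.

Prior information is needed to single out one root of $Q$. By a *cone* we mean a closed set $\Sigma\subset\mathbb C$, not necessarily convex, which contains $1$ and is invariant under conjugation and under multiplication by non-negative numbers. For a known cone and a constant $M\ge1$, we assume that the spectrum of $P$ lies in $\Sigma$ and

$$\|(P-z)^{-1}\|_{op}\le M/\operatorname{dist}(z,\Sigma)\qquad\forall z\notin\Sigma.\tag{3}$$

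The decisive property of the cone is

$$z\mapsto z^m\ \text{ is injective on }\Sigma.\tag{4}$$

Under (2), condition (3) holds with $M=\rho$ in each of the following cases.

1. The chain is reversible, that is, $P$ is self-adjoint in $L_2(\mu)$. Then $\Sigma=\mathbb R$, and (4) says that $m$ is odd.
2. In addition, $P$ is positive semidefinite, as it is for every skeleton of a reversible continuous-time process. Then $\Sigma=[0,\infty)$, and (4) holds for all $m$. For a random walk this means that the Fourier transform of the step density is non-negative.
3. The numbers $\langle Pf,f\rangle_{L_2(\mu)}$ lie in a sector $\Sigma=\{re^{it}:r\ge0,\ |t|\le\theta\}$. Such a chain need not be reversible, and (4) says that $\theta<\pi/m$.

To see that (4) is necessary, suppose that it fails. Then there are $\zeta_1\ne\zeta_2$ in $\Sigma$, of modulus one, with $\zeta_1^m=\zeta_2^m$. For small $a>0$, consider the transition densities

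$$p_l(x,y)=1+2a\operatorname{Re}\big(\zeta_le^{2\pi i(x_1-y_1)}\big),\qquad l=1,2.\tag{5}$$

Their operators are normal with spectrum $\{0,1,a\zeta_l,a\bar\zeta_l\}\subset\Sigma$, so (3) holds. They have the same $m$-step density, which satisfies (2), and the data cannot tell them apart.

We now assume (4) and construct the estimator. Throughout, $\omega$ denotes an $m$-th root of unity. By (4), the compact set $\Sigma\cap\{|z|=1\}$ is disjoint from its rotations by $\omega\neq1$. Fix a closed $\epsilon$-neighbourhood $\Omega$ of this set in the unit circle, so small that $\Omega\cap\omega\Omega=\emptyset$ for all $\omega\ne1$. It is a finite union of arcs. Let $\Gamma$ be the positively oriented boundary of $\mathcal D=\{ru:0\le r\le2,\ u\in\Omega\}$. Lemma 1 will show that

$$P=-\frac{m}{2\pi i}\int_\Gamma F(z)\,dz,\qquad F(z)=I+z^m(Q-z^m)^{-1}.\tag{6}$$

This is a variant of the classical integral formulas for fractional powers (Balakrishnan (1960)).

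Let $\psi_1=1,\psi_2,\dots$ be the real orthonormal trigonometric basis, ordered by the length of the frequency vector. Put $\Psi_J=(\psi_1,\dots,\psi_J)^\top$. Let $\Pi_J$ be the orthogonal projection onto the span $V_J$ of these functions, and identify $J\times J$ matrices with operators on $V_J$. As in Gobet et al. (2004), we use the empirical Galerkin matrices

$$\hat R_J=\frac1n\sum_{i=1}^n\Psi_J(Y_{i-1})\Psi_J(Y_i)^\top,\qquad \hat G_J=\frac1n\sum_{i=1}^n\Psi_J(Y_i)\Psi_J(Y_i)^\top.$$

For a matrix with singular value decomposition $N=\sum_j\sigma_ju_jv_j^*$, define the truncated inverse $N^{[t]}=\sum_{\sigma_j\ge t}\sigma_j^{-1}v_ju_j^*$. We estimate $F(z)$ by

$$\hat F_J(z)=\Big\{I+z^m\big(\hat R_J-z^m\hat G_J\big)^{[\tau|z|^m]}\hat G_J\Big\}\Pi_J .$$

Here $\tau=c_0/(4\rho M_1)$, where $M_1$ is the constant of Lemma 1.

For an integer $1\le K\le\sqrt n$, put $a_K=(K/n)^{1/(2m)}$ and

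$$\Gamma_l=\{z\in\Gamma:4^la_K\le|z|<4^{l+1}a_K\},\qquad l\in\mathbb Z.$$

Our estimator $\hat p_K$ is the real part of the kernel of the finite-rank operator

$$\hat P_K=-\frac m{2\pi i}\sum_{l\ge0}\int_{\Gamma_l}\hat F_{2^lK}(z)\,dz.\tag{7}$$

Thus the part of the contour near zero is discarded, and the resolution increases with $|z|$. The varying resolution makes the error bounds of the pieces summable, so that no logarithmic factor arises.

Let $p^{ft}(k)$, $k\in\mathbb Z^{2d}$, be the Fourier coefficients of $p$. The class $\mathcal F_{\beta C}$ consists of all transition densities which satisfy (2), (3) and

$$\sum_{k\ne0}|p^{ft}(k)|^2|k|^{2\beta}\le C.$$

The supersmooth class $\mathcal G_{C_0C_1\gamma}$ consists of those which satisfy (2), (3) and

$$\sum_{k\ne0}|p^{ft}(k)|^2\exp(C_0|k|^\gamma)\le C_1.$$

The parameters $\beta,\gamma,C,C_0,C_1$ are arbitrary positive numbers.

**Theorem 1** *Let $m\ge2$, $d\ge1$ and a cone $\Sigma$ be given.*

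*(a) Suppose that (4) holds. Then*

$$\sup_{p\in\mathcal F_{\beta C}}E\|\hat p_K-p\|^2=O\big(n^{-2\beta/[m(2\beta+d)+d]}\big),$$

$$\sup_{p\in\mathcal G_{C_0C_1\gamma}}E\|\hat p_K-p\|^2=O\big((\ln n)^{(m+1)d/(m\gamma)}n^{-1/m}\big),$$

*for $K=\lceil n^{d/[m(2\beta+d)+d]}\rceil$ and for $K=\lceil(b\ln n)^{d/\gamma}\rceil$ with $b$ large enough, respectively.*

*(b) There is a $c>0$ such that, for all large $n$, every estimator $\hat p$ based on (1) satisfies*

$$\sup_{p\in\mathcal F_{\beta C}}E\|\hat p-p\|^2\ge c\,n^{-2\beta/[m(2\beta+d)+d]},$$

$$\sup_{p\in\mathcal G_{C_0C_1\gamma}}E\|\hat p-p\|^2\ge c\,(\ln n)^{(m+1)d/(m\gamma)}n^{-1/m}.$$

*This remains true if the suprema are restricted to reversible, positive semidefinite chains with uniform invariant law.*

*(c) If (4) fails, both suprema in (b) exceed a positive constant which depends neither on $n$ nor on $\hat p$.*

Putting $m=1$ in the Sobolev exponent returns the known rate for a fully observed chain. Since $p$ has $2d$ arguments, the random walk result might suggest the exponent $2\beta/[m(2\beta+2d)]$. The true rate is faster: the second set of $d$ variables enters the denominator once instead of $m$ times. The theorem also shows that, under (2)–(4), neither irreversibility nor ignorance of $\mu$ affects the rate.

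## 3. Adaptive estimation

The choices of $K$ in Theorem 1 depend on the smoothness of $p$. To remove this dependence we use a comparison rule of the type of Goldenshluger & Lepski (2011). Put

$$s_K=a_K\sqrt K=K^{(m+1)/(2m)}n^{-1/(2m)},$$

and, for a constant $\lambda>0$,

$$\hat B_K=\max_{K\le K'\le\sqrt n}\big(\|\hat p_K-\hat p_{K'}\|-\lambda s_{K'}\big)_+ .$$

Let $\hat K$ be the smallest minimiser of $\hat B_K+\lambda s_K$ over $1\le K\le\sqrt n$. The bias is described by

$$\delta_J=\|P-\Pi_JP\Pi_J\|,\qquad B_K=\sum_{l\ge0}\delta_{2^lK}.$$

**Proposition 1** *Assume (2), (3) and (4). There is a $\lambda_0$, depending only on $m,\Sigma,M,c_0,c_1$, such that for $\lambda\ge\lambda_0$ and all $n$,*

$$E\|\hat p_{\hat K}-p\|^2\le\text{const.}\cdot\min_{1\le K\le\sqrt n}\big\{B_K^2+K^{1+1/m}n^{-1/m}\big\}.$$

*The constant depends only on these parameters and on $\lambda$. In particular, $\hat p_{\hat K}$ attains the rates of Theorem 1 on all classes $\mathcal F_{\beta C}$ and $\mathcal G_{C_0C_1\gamma}$ simultaneously.*

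So the estimator needs neither the degree nor the type of smoothness, although it does use the constants in (2) and (3). The proof of the inequality uses the torus only through the bound $|\Psi_J|^2\le2J$. It therefore carries over to any probability space with a real orthonormal basis satisfying $|\Psi_J|^2\le\text{const.}\cdot J$.

## 4. Strongly non-normal chains

For a normal operator, (3) only says that the spectrum lies in $\Sigma$. One may ask whether this spectral condition suffices in general. We examine the weaker assumption that the spectrum lies in $\Sigma$ and

$$\|(P-z)^{-1}\|_{op}\le M\big\{\operatorname{dist}(z,\Sigma)^{-1}+\operatorname{dist}(z,\Sigma)^{-\kappa}\big\}\qquad\forall z\notin\Sigma,\tag{8}$$

where $1<\kappa\le2$. Let $\mathcal G^{\kappa}_{C_0C_1\gamma}$ be the supersmooth class with (8) in place of (3).

**Proposition 2** *Assume (4).*

*(a) Let $1<\kappa<2$ and $m_\kappa=(m+\kappa-1)/(2-\kappa)$. There are $c,c'>0$ such that, for all large $n$,*

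$$c\,n^{-1/m_\kappa}\le\inf_{\hat p}\sup_{p\in\mathcal G^\kappa_{C_0C_1\gamma}}E\|\hat p-p\|^2\le c'(\ln n)^{2d/\gamma}n^{-1/m_\kappa}.$$

*(b) For $\kappa=2$, the class contains two different transition densities under which the data have the same law for every $n$.*

Non-normality thus acts like a longer gap between observations, and the effective gap $m_\kappa$ tends to infinity as $\kappa\uparrow2$. This obstruction is distinct from aliasing. It cannot occur for grouped data, since convolution operators are normal. For $1<\kappa<2$ we have not determined the logarithmic factor or the rate over Sobolev balls.

## 5. Proofs

We begin with three lemmas. In them, and in (14) and (15), const. and $c$ denote positive constants depending only on $m,\Sigma,M,c_0,c_1$ and, where it occurs, $\kappa$. Elsewhere they may also depend on $d$, $\lambda$ and the smoothness parameters. We put $R_J=E\hat R_J$, $G_J=E\hat G_J$ and

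$$\varepsilon_J=\|\hat R_J-R_J\|+\|\hat G_J-G_J\|.$$

**Lemma 1** *Assume (2) and (4). Assume either (3), in which case we set $\kappa=1$, or (8) with $\kappa<2$. Then (6) holds, and there is a constant $M_1$ such that, for all $z\in\Gamma\setminus\{0\}$ and all $J$,*

$$\|F(z)-I\|_{op}\le M_1|z|^{1-\kappa},$$

$$\max\big\{\|(I-\Pi_J)F(z)\|,\ \|F(z)(I-\Pi_J)\|\big\}\le M_1\delta_J|z|^{-\kappa}.$$

**Proof:** Let $\mathcal D'$ be the closure of $\{|z|\le2\}\setminus\mathcal D$. By the choice of $\Omega$, we have $\operatorname{dist}(\omega z,\Sigma)\ge c|z|$ if $\omega\ne1$ and $z\in\mathcal D$, and also if $\omega=1$ and $z\in\mathcal D'$. In both situations,

$$\|(P-\omega z)^{-1}\|_{op}\le M_1|z|^{-\kappa}\qquad(z\neq0)\tag{9}$$

for a suitable $M_1$. The radial segments of $\Gamma$ lie in $\mathcal D\cap\mathcal D'$. On $|z|=2$ the resolvent has norm at most $\rho$, because $P$ is a contraction in $L_2(\mu)$. After enlarging $M_1$, (9) therefore holds on $\Gamma\setminus\{0\}$ for every $\omega$.

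For such $z$ put $S(z)=m^{-1}\sum_\omega(P-\omega z)^{-1}$. Partial fractions give $S(z)=P^{m-1}(Q-z^m)^{-1}$, and hence

$$F(z)=PS(z)=S(z)P=I+\frac1m\sum_\omega\omega z(P-\omega z)^{-1}.$$

The asserted bounds follow from (9), since $\|(I-\Pi_J)P\|$ and $\|P(I-\Pi_J)\|$ are at most $\delta_J$.

To prove (6), write $mF(z)=\sum_\omega P(P-\omega z)^{-1}$. Where (9) holds, the summand is holomorphic with operator norm $O(|z|^{1-\kappa})$. Arcs of radius $r$ about zero thus contribute $O(r^{2-\kappa})$, which vanishes as $r\to0$. Cauchy's theorem on $\mathcal D$ shows that the terms with $\omega\ne1$ integrate to zero over $\Gamma$. Cauchy's theorem on $\mathcal D'$ gives

$$\int_\Gamma P(P-z)^{-1}dz=\oint_{|z|=2}P(P-z)^{-1}dz=-2\pi iP.\qquad\blacksquare$$

**Lemma 2** *Assume (2), (3) and (4). For all $J$, all $z\in\Gamma\setminus\{0\}$ and every realisation of the data,*

$$\|\hat F_J(z)-F(z)\|\le\text{const.}\cdot\big(\delta_J|z|^{-1}+\varepsilon_J|z|^{-m}\big).$$

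**Proof:** We omit the index $J$ and the argument $z$, and put $w=z^m$ and $\vartheta=\delta/|z|$. The number $\vartheta$ need not be small, and $R-wG$ may be singular. We first invert this matrix up to an error of rank $O(\vartheta^2)$.

*Step 1.* Let $T$ denote multiplication by $\mu$. Then $G=\Pi T|_V$ and $R=\Pi TQ|_V$, and $c_0I\le G\le c_1I$. The operator $\Pi_\mu=G^{-1}\Pi T$ is the orthogonal projection onto $V$ in $L_2(\mu)$. Put $\Lambda=I-\Pi_\mu$. Both projections have operator norm at most $\rho$, and

$$\Lambda\Pi=0,\qquad \Pi T\Lambda=0.$$

By Lemma 1, $\|\Lambda F\|=\|\Lambda(I-\Pi)F\|\le\text{const.}\cdot\vartheta$. Split the singular value expansion of this operator as $\Lambda F=U+L_0$, where $L_0$ collects the singular values above $1/2$. Then

$$\|U\|_{op}\le\tfrac12,\qquad\|U\|\le\text{const.}\cdot\vartheta,\qquad\Lambda U=U,\qquad k:=\operatorname{rank}L_0\le\text{const.}\cdot\vartheta^2.$$

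Let $H$ be the restriction of $(I-U)^{-1}$ to $V$. It satisfies $\|H\|_{op}\le2$ and $H=I|_V+UH$, and therefore $\Lambda H=UH$ and $\Pi TH=G$. Define an operator on $V$ by

$$A=\Pi_\mu(F-I)H,\qquad\text{so that}\qquad\|A\|_{op}\le2\rho M_1=c_0/(2\tau).$$

Since $\Lambda(F-I)H=(U+L_0)H-UH=L_0H$, we have $(F-I)H=A+L_0H$. Apply $\Pi T(Q-w)$ to this identity and use $(Q-w)(F-I)=wI$. The result is

$$(R-wG)A=wG+L_1,\qquad\operatorname{rank}L_1\le k,\tag{10}$$

with $L_1=-\Pi T(Q-w)L_0H$. Inserting $H=I|_V+UH$ into the definition of $A$ also gives

$$(I+A)\Pi-F=-F(I-\Pi)-\Lambda F\Pi+\Pi_\mu(F-I)UH\Pi.$$

Hence

$$\|(I+A)\Pi-F\|\le\text{const.}\cdot\vartheta.\tag{11}$$

*Step 2.* Put $\hat N=\hat R-w\hat G$, $\hat N^+=\hat N^{[\tau|w|]}$ and $\Delta=\hat N-(R-wG)$. Then $\|\Delta\|\le2^m\varepsilon$ and $\|\hat N^+\|_{op}\le1/(\tau|w|)$.

Let $\ell$ be the number of singular values of $\hat N$ below $\tau|w|$. The span of the corresponding left singular vectors contains a subspace of dimension at least $\ell-k$ on which $L_1^*$ vanishes. For a unit vector $u$ in this subspace, (10) gives

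$$c_0|w|\le\|\bar wGu\|=\|A^*(\hat N-\Delta)^*u\|\le\frac{c_0}{2\tau}\big(\tau|w|+\|\Delta^*u\|\big).$$

So $\|\Delta^*u\|\ge\tau|w|$. Summing the squares over an orthonormal basis of the subspace, we obtain

$$\ell\le k+\|\Delta\|^2/(\tau|w|)^2.\tag{12}$$

By (10), $\hat NA=wG+\Delta A+L_1$. Multiplication by $\hat N^+$ yields

$$A-w\hat N^+G=\hat N^+\Delta A+L_2,\qquad L_2=\hat N^+L_1+(I-\hat N^+\hat N)A.$$

The rank of $L_2$ is at most $k+\ell$, and the left side has operator norm at most $(c_0/2+c_1)/\tau$. Compute its Hilbert–Schmidt norm in an orthonormal basis adapted to $\ker L_2$ and its orthogonal complement. With (12), this gives

$$\|A-w\hat N^+G\|^2\le\|\hat N^+\Delta A\|^2+\text{const.}\cdot(k+\ell)\le\text{const.}\cdot\big(\vartheta^2+\varepsilon^2/|w|^2\big).$$

Finally, $\|w\hat N^+(\hat G-G)\|\le\varepsilon/\tau\le\text{const.}\cdot\varepsilon/|w|$. Together with (11), these bounds prove the lemma. ■

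**Lemma 3** *Assume (2). There is a constant $C_*$ such that $\xi_J=(\sqrt n\,\varepsilon_J/J-C_*)_+$ satisfies, for all $J$ and $n$,*

$$E\xi_J^2\le\text{const.}\cdot\exp\big(-c\min\{J,\sqrt n\}\big).$$

**Proof:** Let $g(x,y)$ be either $\Psi_J(x)\Psi_J(y)^\top$ or $\Psi_J(y)\Psi_J(y)^\top$, viewed as an element of the space of real matrices with the Hilbert–Schmidt inner product. Orthonormality and $|\Psi_J|^2\le2J$ imply, for every $x$ and every matrix $h$,

$$\|g(x,y)\|\le2J,\qquad\int\langle g(x,y),h\rangle^2dy\le2J\|h\|^2.$$

Consequently, $\bar g(x)=\int g(x,y)q(x,y)\,dy$ has norm at most $(2c_1J)^{1/2}$. Put $g_0=Eg(Y_0,Y_1)$. The lower bound in (2) is a Doeblin condition, so

$$\|Q^l\bar g(x)-g_0\|\le2(1-c_0)^l(2c_1J)^{1/2}.$$

Thus $u=\sum_{l\ge0}(Q^l\bar g-g_0)$ is bounded in norm by $\text{const.}\cdot\sqrt J$ and solves $u-Qu=\bar g-g_0$. The variables

$$D_i=g(Y_{i-1},Y_i)-g_0+u(Y_i)-u(Y_{i-1})$$

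are martingale differences. They satisfy $\|D_i\|\le b:=\text{const.}\cdot J$ and

$$E\big[\langle D_i,h\rangle^2\mid Y_0,\dots,Y_{i-1}\big]\le\text{const.}\cdot J\|h\|^2.$$

For $k\le n$, the sums $S_k=D_1+\dots+D_k$ obey

$$\|S_k\|^2\le nb^2+2\sum_{i\le k}\langle S_{i-1},D_i\rangle.\tag{13}$$

Taking expectations in (13) and in its square gives $E\|S_k\|^2\le nb^2$ and $E\|S_n\|^4\le10n^2b^4$.

Stop the real martingale in (13) when $\|S_k\|$ first reaches $2b\sqrt n$. If this happens by time $n$, the stopped martingale is at least $t=3nb^2/2$. Its increments are bounded by $L=2b^2\sqrt n$, and the sum of its conditional variances by $v=\text{const.}\cdot n^2b^2J$. The inequality of Freedman (1975) gives

$$\Pr\big(\|S_n\|\ge2b\sqrt n\big)\le\exp\Big(-\frac{t^2}{2(v+Lt)}\Big)\le\exp\big(-c\min\{J,\sqrt n\}\big).$$

By the Cauchy–Schwarz inequality and the fourth moment bound,

$$E\big(\|S_n\|-2b\sqrt n\big)_+^2\le\text{const.}\cdot nJ^2\exp\big(-c\min\{J,\sqrt n\}\big).$$

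Each of $\hat R_J-R_J$ and $\hat G_J-G_J$ has the form $\{S_n+u(Y_0)-u(Y_n)\}/n$, and the claim follows. ■

**Proof of Theorem 1:** (a) Write $a=a_K$. The length of $\Gamma_l$ is at most $\text{const.}\cdot4^la$ for every $l\in\mathbb Z$. On $\Gamma_l$ with $l\ge0$ we use Lemma 2. On the discarded pieces $\Gamma_{-l}$, $l\ge1$, we use the following consequence of Lemma 1, with $J=2^lK$:

$$\|F(z)\|\le\|\Pi_JF(z)\|+\|(I-\Pi_J)F(z)\|\le\text{const.}\cdot\big(\sqrt J+\delta_J/|z|\big).$$

Comparing (6) with (7), we get

$$\|\hat p_K-p\|\le\text{const.}\cdot\Big\{\sum_{l\ge0}\big[\delta_{2^lK}+(4^la)^{1-m}\varepsilon_{2^lK}\big]+\sum_{l\ge1}\big[4^{-l}a\sqrt{2^lK}+\delta_{2^lK}\big]\Big\}.$$

We have $\varepsilon_J\le(C_*+\xi_J)J/\sqrt n$ and $a^{1-m}K/\sqrt n=s_K$. Also $4^{l(1-m)}2^l\le2^{-l}$, because $m\ge2$. Hence there is a constant $\lambda_0$ with

$$\|\hat p_K-p\|\le\lambda_0\,(B_K+s_K+\Xi)\qquad\text{for all }1\le K\le\sqrt n,\tag{14}$$

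where $\Xi=\max_{K\le\sqrt n}s_K\sum_{l\ge0}2^{-l}\xi_{2^lK}$. Since $\min\{2^lK,\sqrt n\}\ge K$, Lemma 3 and Minkowski's inequality give

$$E\,\Xi^2\le\text{const.}\cdot\sum_{K\ge1}K^{1+1/m}n^{-1/m}e^{-cK}\le\text{const.}\cdot n^{-1/m}.\tag{15}$$

The MISE of $\hat p_K$ is therefore $O(B_K^2+K^{1+1/m}n^{-1/m})$.

The functions $\psi_j$ with $j>J$ have frequencies of length at least $cJ^{1/d}$. It follows that $B_K=O(K^{-\beta/d})$ uniformly on $\mathcal F_{\beta C}$, and $B_K=O(\exp(-cK^{\gamma/d}))$ uniformly on $\mathcal G_{C_0C_1\gamma}$. The stated choices of $K$, which are below $\sqrt n$ for large $n$, give the rates.

(b) We use two standard bounds (Tsybakov (2009), Theorems 2.5 and 2.2). Suppose that $L+1\ge3$ densities have mutual distances at least $r$, and that the Kullback–Leibler divergences between their data laws are at most $(\ln L)/16$. Then every estimator has MISE at least $cr^2$ at one of them. The same holds for two densities whose divergence is bounded by a constant. For two stationary chains with uniform invariant law which satisfy (2), the divergence is

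$$n\iint q\ln(q/q')\le n\|q-q'\|^2/c_0.\tag{16}$$

*A family of matrices.* Let $K$ be large and $K^*=K(K-1)/2$. Draw $W$ uniformly from the symmetric $K\times K$ matrices with zero diagonal and off-diagonal entries $\pm1$. For a unit vector $u$, Hoeffding's inequality gives $\Pr(|u^\top Wu|>4\sqrt K)\le2e^{-4K}$. The unit sphere has a $1/4$-net of at most $9^K$ points, and $\|W\|_{op}$ is at most twice the maximum of $|u^\top Wu|$ over the net. So at least half of these matrices satisfy $\|W\|_{op}\le8\sqrt K$.

A Hamming ball of radius $K^*/4$ contains at most a fraction $e^{-K^*/8}$ of all sign patterns. Hence there is a set $\mathcal W$ of at least $e^{K^*/8}/2$ matrices with $\|W\|_{op}\le8\sqrt K$, any two of which differ in at least $K^*/4$ entries above the diagonal. For a small constant $\eta>0$, put

$$a=\eta\,(K/n)^{1/(2m)},\qquad\Theta_W=a\big(I+W/(8\sqrt K)\big),\qquad W\in\mathcal W.$$

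Then $0\le\Theta_W\le2aI$.

*The hypotheses.* Below we choose real orthonormal functions $\phi_1,\dots,\phi_K$ with mean zero, and a symmetric kernel $p_0$ whose operator is positive semidefinite and satisfies $P_01=1$ and $P_0\phi_j=0$. Define

$$p_W(x,y)=p_0(x,y)+\sum_{j,k}(\Theta_W)_{jk}\phi_j(x)\phi_k(y).$$

The operator $P_W$ is self-adjoint and positive semidefinite, so it satisfies (3) for every cone. It fixes the constants, and $P_W^m$ is $P_0^m$ plus the operator with matrix $\Theta_W^m$ in the system $(\phi_j)$. For $W\ne W'$ we obtain

$$\|p_W-p_{W'}\|^2\ge a^2(K-1)/64,\qquad n\|q_W-q_{W'}\|^2\le nK(2a)^{2m}=(2\eta)^{2m}K^2.$$

For large $K$ we have $\ln(\#\mathcal W-1)\ge K^2/20$. By (16), a small fixed $\eta$ therefore yields the lower bound

$$\text{const.}\cdot K^{1+1/m}n^{-1/m},\tag{17}$$

provided that the $p_W$ are non-negative and satisfy (2) and the smoothness constraint. It remains to arrange these three properties.

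*The Sobolev class.* Let $N=\lfloor n^{1/[m(2\beta+d)+d]}\rfloor$ and $K=N^d$, so that $a\sqrt K\le\eta N^{-\beta}$. Take $\phi,\chi\in C_c^\infty((0,1)^d)$ with $\|\phi\|=1$ and $\chi\ge|\phi|$, where $\phi$ is odd and $\chi$ is even under $x_1\mapsto1-x_1$. For $j\in\{0,\dots,N-1\}^d$ put

$$\phi_j(x)=\sqrt K\phi(Nx-j),\qquad\chi_j(x)=\sqrt K\chi(Nx-j),\qquad\bar\chi=K^{-1/2}\textstyle\int\chi.$$

The kernel

$$p_0(x,y)=1+a\sum_j(\chi_j(x)-\bar\chi)(\chi_j(y)-\bar\chi)$$

has the required properties, and

$$\begin{aligned}p_W(x,y)-1={}&a\sum_j\big[\chi_j(x)\chi_j(y)+\phi_j(x)\phi_j(y)\big]\\&+aK\bar\chi^2-a\bar\chi\sum_j\big[\chi_j(x)+\chi_j(y)\big]+\frac a{8\sqrt K}\sum_{j,k}W_{jk}\phi_j(x)\phi_k(y).\end{aligned}$$

The first sum is non-negative. Different cells are disjoint, so the second line is uniformly $O(a\sqrt K)$. Thus $p_W>0$ for large $n$.

The same formula shows that $\sup_x\|p_W(x,\cdot)-1\|\le\text{const.}\cdot a\sqrt K$. Now $q_W-1$ is the kernel of the $m$-th power of the operator with symmetric kernel $p_W-1$. Since $m\ge2$, the Cauchy–Schwarz inequality gives $|q_W-1|\le(\text{const.}\cdot a\sqrt K)^m\to0$, and (2) follows.

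Again by disjointness, each partial derivative of $p_W-1$ of order $r\ge0$ has $L_2$-norm $O(a\sqrt KN^r)$. Hölder's inequality between the orders $0$ and $\lceil\beta\rceil$ yields

$$\sum_{k\ne0}|p_W^{ft}(k)|^2|k|^{2\beta}\le\text{const.}\cdot a^2KN^{2\beta}\le\text{const.}\cdot\eta^2,$$

with constants independent of $\eta$. So $p_W\in\mathcal F_{\beta C}$ for small $\eta$, and (17) is the asserted bound.

*The supersmooth class.* Take $p_0=1$, $\phi_j=\psi_{j+1}$ and $K=\lfloor(b\ln n)^{d/\gamma}\rfloor$. Then $|p_W-1|\le4aK\to0$ and $|q_W-1|\le2K(2a)^m\to0$. All frequencies of $p_W$ have length $O(K^{1/d})$. For small $b>0$ their weights $\exp(C_0|k|^\gamma)$ are thus at most $n^{1/(2m)}$, and the weighted sum is at most $4a^2Kn^{1/(2m)}\to0$. So $p_W\in\mathcal G_{C_0C_1\gamma}$ for large $n$, and (17) again gives the assertion.

(c) For small fixed $a$, the two densities in (5) belong to both classes and produce the same data law. Every estimator has MISE at least $\|p_1-p_2\|^2/4$ at one of them. ■

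**Proof of Proposition 1:** Take $\lambda_0$ from (14), and fix $K\le\sqrt n$. Since $B_{K'}\le B_K$ for $K'\ge K$ and $\lambda\ge\lambda_0$, inequality (14) implies

$$\hat B_K\le\lambda_0(2B_K+s_K+2\Xi).$$

By the definitions of $\hat B$ and $\hat K$,

$$\|\hat p_{\hat K}-\hat p_K\|\le\hat B_{\min\{K,\hat K\}}+\lambda s_{\max\{K,\hat K\}}\le(\hat B_K+\lambda s_K)+(\hat B_{\hat K}+\lambda s_{\hat K})\le2(\hat B_K+\lambda s_K).$$

A further use of (14) gives $\|\hat p_{\hat K}-p\|\le\text{const.}\cdot(B_K+s_K+\Xi)$. We square, apply (15), and minimise over $K$. ■

**Proof of Proposition 2:** (a) *Upper bound.* Let $P$ and $\tilde P$ belong to the class, and put $e=\|Q-\tilde Q\|_{op}$. The resolvent identity reads

$$F(z)-\tilde F(z)=z^{-m}(F(z)-I)(\tilde Q-Q)(\tilde F(z)-I).$$

By Lemma 1, the operator norm of this difference is at most $\text{const.}\cdot\min\{|z|^{1-\kappa},\,e|z|^{2-2\kappa-m}\}$. If $0<e\le1$, we split the integral (6) at $|z|=t=e^{1/(m+\kappa-1)}$ and obtain

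$$\|P-\tilde P\|_{op}\le\text{const.}\cdot\big(t^{2-\kappa}+e\,t^{3-2\kappa-m}\big)\le\text{const.}\cdot e^{1/m_\kappa}.\tag{18}$$

The final bound also holds for $e=0$, by (6), and for $e>1$, since $\|P-\tilde P\|_{op}\le2\rho$.

Choose $J=\lceil(b\ln n)^{d/\gamma}\rceil$ with $b$ so large that $\delta_J\le1/n$ on the whole class. Take a countable subclass whose matrix pairs $(R_J,G_J)$ are dense among those of the class. Let $\tilde p$ be its first member which minimises $\|\tilde R_J-\hat R_J\|+\|\tilde G_J-\hat G_J\|$ to within $1/n$. Then

$$\|\tilde R_J-R_J\|+\|\tilde G_J-G_J\|\le2\varepsilon_J+1/n.$$

In the notation of Lemma 2, every member of the class satisfies

$$\|Q-G_J^{-1}R_J\Pi_J\|=\|Q(I-\Pi_J)+\Lambda(I-\Pi_J)Q\Pi_J\|\le\text{const.}\cdot\delta_J.$$

Moreover, $\|G_J^{-1}\|_{op}\le1/c_0$ and $\|R_J\|_{op}\le c_1\rho$. Hence $\|\tilde Q-Q\|_{op}\le\text{const.}\cdot(\varepsilon_J+1/n)$.

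We also have $\|\tilde p-p\|\le\sqrt J\|\tilde P-P\|_{op}+2/n$. Inequality (18), Lemma 3 and Jensen's inequality now give

$$E\|\tilde p-p\|^2\le\text{const.}\cdot J\,(J^2/n)^{1/m_\kappa}\le\text{const.}\cdot J^2n^{-1/m_\kappa},$$

where the last step uses $m_\kappa\ge2$.

*Lower bound.* Let $t=n^{-1/[2(m+\kappa-1)]}$ and $\nu=\eta t^{1-\kappa}$, where $\eta>0$ is a small constant. Take $n$ so large that $\nu\ge1$. For $s\in\{1/3,1/2\}$ define

$$X_s=\begin{pmatrix}0&\nu\\ s^2/\nu&0\end{pmatrix},\qquad A_s=t(\alpha_sI+b_sX_s),$$

where $\alpha_s$ and $b_s$ are determined by $\alpha_s\pm sb_s=(1\pm s)^{1/m}$. The eigenvalues of $X_s$ are $\pm s$. So $A_s$ has the eigenvalues $\lambda_\pm=t(1\pm s)^{1/m}$, and $A_s^m=t^m(I+X_s)$.

The number $b_s$ is the average of the strictly convex function $x^{1/m-1}/m$ over $[1-s,1+s]$, so $b_{1/3}<b_{1/2}$. It follows that

$$\|A_{1/2}-A_{1/3}\|\ge c\eta t^{2-\kappa},\qquad\|A_{1/2}^m-A_{1/3}^m\|\le t^m/\nu=1/(\eta\sqrt n).\tag{19}$$

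Put

$$p_s(x,y)=1+\sum_{j,k=1}^2(A_s)_{jk}\psi_{j+1}(x)\psi_{k+1}(y).$$

We have $\|A_s\|\le\text{const.}\cdot\eta t^{2-\kappa}\to0$, with a constant independent of $\eta$. For large $n$, therefore, $p_s$ is a transition density with uniform invariant law which satisfies (2) and the smoothness constraint.

Its operator is the orthogonal sum of $1$, $A_s$ and $0$, so it suffices to check (8) for $A_s$. Let $r=\operatorname{dist}(z,\Sigma)>0$. Both numbers $|z-\lambda_\pm|$ are at least $r$, and one of them is at least $ct$. Their product is thus at least $r^\kappa(ct)^{2-\kappa}$. Unitary triangularisation of $A_s$ gives

$$\|(A_s-z)^{-1}\|_{op}\le\frac1r+\frac{\|A_s\|}{|z-\lambda_+||z-\lambda_-|}\le\frac1r+\frac{\text{const.}\cdot\eta}{r^\kappa}.$$

Hence (8) holds for small $\eta$. By (16) and (19), the divergence between the two data laws stays bounded. The two-point bound yields a MISE of at least $\text{const.}\cdot t^{2(2-\kappa)}=\text{const.}\cdot n^{-1/m_\kappa}$.

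(b) Take $p_\pm(x,y)=1\pm a\psi_2(x)\psi_3(y)$ with small fixed $a\in(0,1/2)$. Each operator is the orthogonal sum of $1$ and an operator of norm $a$ whose square is zero. Its resolvent has norm at most $\max\{|z-1|^{-1},\,|z|^{-1}+a|z|^{-2}\}$, so (8) holds with $\kappa=2$. Both densities have $q=1$ and belong to the class, and under both the observations are i.i.d. uniform. ■

## References

Ando, T. (1988). Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Math. Z.* **197**, 403–409.

Balakrishnan, A.V. (1960). Fractional powers of closed operators and the semigroups generated by them. *Pacific J. Math.* **10**, 419–437.

Barsotti, F., De Castro, Y., Espinasse, T. & Rochet, P. (2014). Estimating the transition matrix of a Markov chain observed at random times. *Statist. Probab. Lett.* **94**, 98–105.

Clémençon, S. (2000). Adaptive estimation of the transition density of a regular Markov chain. *Math. Methods Statist.* **9**, 323–357.

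Duval, C. & Kappus, J. (2017). Nonparametric adaptive estimation for grouped data. *J. Statist. Plann. Inference* **182**, 12–28.

Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

Gobet, E., Hoffmann, M. & Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* **32**, 2223–2253.

Goldenshluger, A. & Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.

Higham, N.J. & Lin, L. (2011). On $p$th roots of stochastic matrices. *Linear Algebra Appl.* **435**, 448–463.

Linton, O. & Whang, Y.-J. (2002). Nonparametric estimation with aggregated data. *Econometric Theory* **18**, 420–468.

Löffler, M. & Picard, A. (2021). Spectral thresholding for the estimation of Markov chain transition operators. *Electron. J. Statist.* **15**, 6281–6310.

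Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. *Statist. Probab. Lett.* **77**, 1091–1097.

Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* **52**, 519–549.

Phillips, P.C.B. (1973). The problem of identification in finite parameter continuous time models. *J. Econometrics* **1**, 351–362.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
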